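# Compressing Probabilistic Scores: Sharp Information Loss, Simultaneously over Proper Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** The excess risk of a calibrated score is its grouping term, the information lost when features are compressed into the score. We determine how small this term can be made when the score takes few values and the loss is not known in advance. For every distribution with $K$ classes, one calibrated score with $(C/\varepsilon)^{(K-1)/2}$ values has grouping term at most $\varepsilon$ simultaneously for all proper losses with values in $[0,1]$ and for the log-loss. Here $C$ is an absolute constant, and the bound is optimal up to its value, even for a single known loss. Any fixed binning needs twice the exponent. We also show, distribution by distribution, that serving all losses at once takes only logarithmically more bits than serving the hardest one. Consequences include the sharp order of approximation of statistical experiments by finite ones, and guarantees for stacked and stagewise ensembles.

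## 1 Introduction

A probabilistic score is often stored, transmitted or audited in coarse form, as a risk class or a histogram bin. Whoever chooses the bins rarely knows which decisions will later be based on them. Recalibration removes the bias inside each bin, but it cannot separate cases that the bin has merged.

Charpentier and Fernandes Machado (2026) isolate this second cost as the *grouping* term in a decomposition valid for every proper loss. They ask what price is paid in grouping when a rich output is compressed into a single score. Their identity treats one loss at a time, and so do the sharp bounds of quantization theory. However, two cases that are nearly identical for the Brier score may lie on opposite sides of a user's decision threshold. Protecting every user might therefore require far more bins than protecting any one of them.

We show that it does not, provided the bins are adapted to the distribution.

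### 1.1 Setup and notation

The label $Y$ takes values in $\{1,\dots,K\}$, with $K\ge2$, and the features $X$ are arbitrary. Write $\Delta$ for the probability simplex, $d=K-1$ for its dimension, and $Q=\mathbb P(Y\in\cdot\mid X)$. The letter $C$ denotes absolute constants that may change from line to line. None of them depends on $K$.

For a proper loss $\ell$, set
$$L(p,q)=\sum_y q_y\,\ell(p,y),\qquad \mathcal E_\ell(q)=L(q,q)=\min_pL(p,q).$$
A *statistic* $U$ is a measurable function of $X$. A *randomized* statistic may also use independent noise. With $Q_U=\mathbb P(Y\in\cdot\mid U)$, the grouping term of $U$ is
$$G_\ell(U)=\mathbb E[\mathcal E_\ell(Q_U)]-\mathbb E[\mathcal E_\ell(Q)].$$
The score $S=Q_U$ is perfectly calibrated and takes no more values than $U$. Its excess risk over $Q$ is $G_\ell(S)=G_\ell(U)$. For the log-loss, this equals $I(Y;X\mid S)$.

We call a proper loss *bounded* if it takes values in $[0,1]$. Every decision problem with finitely many actions and costs in $[0,1]$ defines such a loss, by acting optimally on the forecast.

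**Definition 1.1 (Moderate loss).** A proper loss is *moderate* if it is finite on the interior of $\Delta$, its entropy $\mathcal E_\ell$ is continuous on $\Delta$, and
$$|\ell(p,y)-\ell(p',y)|\le1$$
for all $y$ and all interior $p,p'$ with $p/2\le p'\le 2p$ coordinatewise.

All bounded losses are moderate, and so is the log-loss. No differentiability is assumed.

### 1.2 Related work

Decompositions of proper scores were developed by Bröcker (2009) and Kull and Flach (2015). Perez-Lebel et al. (2023) study the estimation of the grouping term.

For *one* loss, the worst-case cost of using $N$ bins is of order $N^{-2/d}$. This is classical for the Brier score (Zador, 1982). For the log-loss, Tal (2017) proved the lower bound and Kartowsky and Tal (2019) the upper bound, with constants that differ by a polynomial in $K$. For a fixed bounded loss, the upper bound follows from approximation by polytopes (Dudley, 1974; Bronshtein and Ivanov, 1975; see Naszódi et al., 2020, for the constants). In each case the bins are built for that loss.

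Comparison over *all* bounded losses is the subject of Blackwell (1953) and Le Cam (1964). The supremum of the grouping term is a Bayesian form of Le Cam's deficiency, and a related problem is known as blind compression (Anshu et al., 2022). The standard bound rounds $Q$ to a grid and gives $N^{-1/d}$. Such grids also appear in multiclass omniprediction (Hu et al., 2026), where the main question is the number of samples (see also arXiv:2612.32399). For $K=2$, cutting at both quantiles and equally spaced points gives $N^{-2}$. For $K\ge3$, we know of no earlier result that attains the single-loss rate for all bounded losses and all distributions.

Our proofs adapt several known tools:

- Bronshtein's (1976) entropy bound for convex functions, with the dyadic treatment of the boundary used by Guntuboyina and Sen (2013);
- partial colouring (Spencer, 1985), in the optimization form of Rothvoss (2017) and Eldan and Singh (2018);
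- Le Cam's randomization criterion and Wyner's (1975) soft covering.

The rate $N^{-2/d}$ for integrating convex functions against Lebesgue measure appears in Katscher et al. (1996).

### 1.3 Contributions and organization

**Contributions.**

- **The sharp price of compression.** In the worst case, $\frac{K-1}{2}\log_2(1/\varepsilon)\pm O(K)$ bits are necessary and sufficient to keep the grouping term below $\varepsilon$ for all moderate losses at once (Theorem 2.1).
- **A comparison for each distribution.** If $N$ bins suffice for each loss separately, slightly more bins suffice for all losses together, with about twice the error (Theorem 3.1). A version also holds for unbounded proper losses.
- **Consequences for ensembles.** The compressed score can regenerate the joint law of features and label. It can therefore be stacked with conditionally independent members that were unknown when it was built.

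**Organization.** Section 2 gives the sharp rate and the construction. Section 3 treats individual distributions, and Section 4 treats ensembles. All proofs are in Appendix A.

## 2 The price of compression

### 2.1 The sharp rate

**Theorem 2.1 (One score for all moderate losses).**

(i) For every $K$, every law of $(X,Y)$ and every $\varepsilon\in(0,1]$, there is a perfectly calibrated score $S$, which is a function of $Q$ and takes at most $(C/\varepsilon)^{(K-1)/2}$ values, such that
$$G_\ell(S)\le\varepsilon\qquad\text{for every moderate loss }\ell.$$

(ii) For every $K$, there are a law of $(X,Y)$ and a bounded loss $\ell$ such that every randomized statistic $U$ with at most $N$ values satisfies
$$G_\ell(U)\ge N^{-2/(K-1)}/1100.$$
Under the same law, this inequality also holds for the log-loss.

Bounded losses have $G_\ell\le1$, so the theorem gives
$$\sup_{\text{laws}}\ \inf_{U\text{ with }\le N\text{ values}}\ \sup_{\ell\text{ bounded}}G_\ell(U)\ \asymp\ N^{-2/(K-1)}$$
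for all $K\ge2$ and $N\ge1$, with absolute constants on both sides. By (ii), learning the loss before choosing the bins would improve the worst case by at most a constant factor.

### 2.2 What cannot be dropped

The bins must depend on the distribution.

**Proposition 2.2 (Fixed bins lose at first order).** For every map $b:\Delta\to\{1,\dots,N\}$, there are a law of $(X,Y)$ and a bounded loss $\ell$ with
$$G_\ell(b(Q))\ge N^{-1/(K-1)}/32.$$

With three classes, for instance, a fixed histogram needs order $\varepsilon^{-2}$ bins, while Theorem 2.1 uses order $\varepsilon^{-1}$.

Some control of the loss near the boundary of the simplex is also needed.

**Example 2.3 (Bounded entropy is not enough).** Let $K=3$ and $\Lambda\ge4$. Let $X$ be uniform on $\{1,\dots,m\}$, and let the first two coordinates of $Q$ at $X=j$ be $\Lambda^{-j}$ and $\Lambda^{j-m-1}$. Consider the proper loss that selects the best cost vector among $(1,1,1)$ and
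$$a_j=(\Lambda^{j-1/2},\ \Lambda^{m+1/2-j},\ 0),\qquad 1\le j\le m.$$
Its entropy lies in $[0,1]$. The action $a_j$ costs $2\Lambda^{-1/2}$ at $X=j$ and at least $\Lambda^{1/2}$ elsewhere. Hence every bin containing two or more points has entropy $1$. Any statistic with $N$ values thus has $G_\ell\ge1-N/m-2\Lambda^{-1/2}$, which can be arbitrarily close to $1$.

### 2.3 How the score is built

We first find a law with few atoms that has nearly the same Bayes risks as $Q$. We then show that it can nearly be produced by processing $Q$.

Let $\mathcal C$ be the class of functions
$$h(q)=\inf_{a\in A}\langle a,q\rangle,\qquad \emptyset\ne A\subseteq[0,1]^K.$$
These functions are concave, take values in $[0,1]$ and are $1$-Lipschitz for $\|\cdot\|_1$. The class is convex and contains the constants $0$ and $1$. For laws $\mu,\nu$ on $\Delta$, write $\mu h=\int h\,d\mu$ and
$$D(\mu,\nu)=\sup_{h\in\mathcal C}|\mu h-\nu h|.$$

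Fix $\delta\in(0,1/2]$ and put $q^\delta=(1-\delta)q+\delta\mathbf 1/K$. The *type* of $q$ is the vector $t$ in which $t_y$ is the smallest number of the form $2^k$, $k\in\mathbb Z$, that is at least $2q^\delta_y$. Every type satisfies $t_y\ge\delta/K$ and $\sum_yt_y\le4$. All points of type $t$ lie in the convex set
$$B_t=\{q\in\Delta:\ q_y\le t_y\text{ for all }y\}.$$

**Lemma 2.4 (Localization).** For each moderate loss $\ell$ and each type $t$, there are $b\in\mathbb R^K$ and $h\in\mathcal C$ such that
$$\mathcal E_\ell(q)\le\langle b,q\rangle+h(q)\le\mathcal E_\ell(q)+4\delta.$$
The first inequality holds on all of $\Delta$, and the second at all points of type $t$.

Let $\mathcal N_t(u)$ be the covering number of $\mathcal C$ at radius $u$ in the supremum norm on $B_t$. Set $\omega(u)=\max\{(\delta/u)^{1/2},(\delta/u)^{9/20}\}$.

**Lemma 2.5 (Covering numbers).** There are numbers $n_t\ge1$ with $\sum_tn_t\le(C/\delta)^{d/2}$ such that
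$$1+\log\mathcal N_t(u)\le n_t\,\omega(u)^d\qquad\text{for all }u\in(0,1].$$

**Lemma 2.6 (Few atoms suffice).** For every finitely supported law $\mu$ on $B_t$, there is a law $\nu$ with at most $Cn_t$ atoms such that $D(\mu,\nu)\le C\delta$.

The last lemma collects finite forms of two classical facts: the randomization criterion (Le Cam, 1964) and purification (Dvoretzky et al., 1951).

**Lemma 2.7 (From laws to statistics).** Suppose that $Q$ has a finitely supported law $\mu$.

(i) Let $\nu=\sum_{j\le n}w_j\delta_{z_j}$ be a law on $\Delta$ with $\mu h\le\nu h+\eta$ for all $h\in\mathcal C$. There is a randomized function $J$ of $Q$ such that the law of $(J,Y)$ is within total variation distance $\eta$ of $(w_jz_{j,y})_{j,y}$.

(ii) For every randomized function $J$ of $Q$ with $n$ values, there is a function $U$ of $Q$ with at most $(K+1)n$ values such that $\mathbb E h(Q_U)\le\mathbb E h(Q_J)$ for every concave $h$.

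## 3 Distribution by distribution

A given classifier may be far more compressible than the worst case. Fix the law of $(X,Y)$ and a family $\mathcal L$ of losses, and define
$$\gamma_N=\sup_{\ell\in\mathcal L}\ \inf_{U\text{ with }\le N\text{ values}}G_\ell(U).$$
This is the cost of $N$ bins for the hardest loss, when each loss gets its own bins. No common score with $N$ values can do better than $\gamma_N$.

**Theorem 3.1 (Serving all losses is nearly free).** Assume one of the following:

(a) $\mathcal L$ is the family of all bounded losses, and the law is arbitrary.

(b) $\mathcal L$ is the family of all proper losses with values in $[0,\infty]$ and entropy at most $1$, and $Q$ takes finitely many values.

Then, for every $N\ge1$ and $\varepsilon\in(0,1]$, there is a perfectly calibrated score $S$ with at most $CK^2N\log(2N)/\varepsilon^2$ values such that
$$\sup_{\ell\in\mathcal L}G_\ell(S)\le2\gamma_N+\varepsilon.$$
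In case (a), a randomized score achieves the same bound with $CN^3/\varepsilon^2$ values, whatever the number of classes.

In bits, a budget of $B=\log_2N$ becomes $B+\log_2(B+1)+2\log_2(K/\varepsilon)+O(1)$. Thus, whenever a classifier has no short approximately sufficient score, a single proper loss already witnesses the obstruction. Case (b) covers every nonnegative proper loss with bounded entropy, after rescaling, although Example 2.3 rules out a distribution-free rate for that family.

## 4 Compression and ensemble learning

### 4.1 Aggregation

Taking $X$ to be the vector of outputs of an ensemble, Theorem 2.1 bounds the cost of replacing that vector by one finite-valued score. The bound does not depend on the number of members or on their dependence. It also has a form in which no loss appears.

**Corollary 4.1 (Reconstruction).** From the score $S$ of Theorem 2.1(i) and independent noise, one can generate $X'$ such that the laws of $(X',Y)$ and $(X,Y)$ are within total variation distance $2\varepsilon$.

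Conversely, a reconstruction with error $\eta$ forces $G_\ell(S)\le\eta$ for all bounded losses. So $N^{-2/(K-1)}$ is the exact worst-case order of the prior-weighted deficiency incurred by reducing an experiment with $K$ hypotheses to $N$ outcomes.

**Corollary 4.2 (Compress first, stack later).** Let $X^{(1)},\dots,X^{(M)}$ be conditionally independent given $Y$. Let $S^{(m)}$ be obtained by applying Theorem 2.1(i) to $(X^{(m)},Y)$ alone. Then, relative to the pooled features,
$$G_\ell(S^{(1)},\dots,S^{(M)})\le2M\varepsilon\qquad\text{for every bounded }\ell.$$

No member needs to know the loss or anything about the other members.

### 4.2 Sequential refinement

The optimal rate can be met at every stage of a single filtration.

**Corollary 4.3 (Nested scores).** For every $T$, there are perfectly calibrated scores with $\sigma(S_0)\subseteq\dots\subseteq\sigma(S_T)$ such that $S_k$ takes at most $(C2^k)^{K-1}$ values and $G_\ell(S_k)\le2\cdot4^{-k}$ for every moderate loss.

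Each stage adds $K-1$ bits to the budget and divides the bound on the remaining information loss by four.

## 5 Discussion and conclusion

**Implications for practice.** A fixed grid can achieve the optimal rate for the Brier score and still lose at first order for some decision maker. A small Brier grouping term is therefore a weak certificate for other users. Adapting the bins to the distribution of the score closes this gap. If the starting score is calibrated, the construction uses only its distribution and needs no labels.

**Limitations.** The results are population statements, and we report no experiments. The constants have not been optimized, and the bins need not be convex. We do not know whether the factor $2$ or the overhead in Theorem 3.1 is necessary.

**Outlook.** Two natural questions remain. Can convex bins attain the rate of Theorem 2.1? How many unlabelled observations are needed to learn bins that attain it?

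**Conclusion.** In the worst case, compressing to $N$ values costs order $N^{-2/(K-1)}$ in grouping, and one calibrated score achieves this for all bounded losses together.

## A Proofs

We use two standard consequences of chaining (see van der Vaart and Wellner, 1996). Let $\mu_n$ be the empirical law of $n$ independent draws from $\mu$, and consider a class of functions with values in $[0,1]$. If its covering numbers in supremum norm are $\mathcal N(u)$, then for $\delta\le1/2$,
$$\mathbb E\sup_h|\mu_nh-\mu h|\le C\Big(\delta+\frac1{\sqrt n}\int_\delta^1\sqrt{1+\log\mathcal N(u)}\,du\Big).\tag{1}$$
If its subgraphs have VC dimension at most $v$, then
$$\mathbb E\sup_h|\mu_nh-\mu h|\le C\sqrt{v/n}.\tag{2}$$
For vectors, $|\cdot|$ denotes the Euclidean norm.

### A.1 Proof of Lemma 2.4

Let $e=\mathbf 1/K$ and $0<\eta\le1/2$. The points $q^\eta$ and $q^{\eta/2}$ are interior and within a factor $2$ of each other. Propriety at $q^\eta=(1-\eta)q+\eta e$ gives
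$$(1-\eta)\big[L(q^\eta,q)-L(q^{\eta/2},q)\big]\le\eta\big[L(q^{\eta/2},e)-L(q^\eta,e)\big]\le\eta.$$
Hence $L(q^\eta,q)\le L(q^{\eta/2},q)+2\eta$. Moreover,
$$(1-\eta)L(q^\eta,q)\le\mathcal E_\ell(q^\eta)-\eta\,\mathcal E_\ell(e),$$
so $\limsup_{\eta\to0}L(q^\eta,q)\le\mathcal E_\ell(q)$ by continuity. Summing over $\eta=\delta,\delta/2,\dots$ yields
$$L(q^\delta,q)\le\mathcal E_\ell(q)+4\delta.\tag{3}$$

If $p$ and $q$ have the same type, then $p^\delta$ and $q^\delta$ are within a factor $2$. The vectors $\ell(p^\delta,\cdot)$, for $p$ of type $t$, therefore lie in $b+[0,1]^K$ for some $b$. Define
$$h(q)=\inf_{p\text{ of type }t}\langle\ell(p^\delta,\cdot)-b,\ q\rangle.$$
Then $h\in\mathcal C$. The first inequality of the lemma is propriety, and the second follows from (3). ∎

### A.2 Proof of Lemma 2.5

*Rescaling.* Let $y^*$ index a largest coordinate of $t$. For $y\ne y^*$, put $\sigma_y=\sqrt{t_y}$ and $x_y=q_y/\sigma_y$. Points of $B_t$ have $x\in\prod_{y\neq y^*}[0,\sigma_y]$, and $|\sigma|\le2$. For $h\in\mathcal C$ we can write $-h(q)=\varphi(x)$, where
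$$\varphi(x)=\sup_{a\in A}\Big\{-a_{y^*}-\sum_{y\ne y^*}(a_y-a_{y^*})\sigma_yx_y\Big\}.$$
This function is convex on $\mathbb R^d$, with subgradients in $\prod[-\sigma_y,\sigma_y]$.

Consider the Moreau envelope
$$\Phi(z)=\min_x\{\varphi(x)+|x-z|^2/2\}.$$
Its gradient is $1$-Lipschitz and has norm at most $2$. On $R=\prod[-\sigma_y,2\sigma_y]$ we have $-9\le\varphi\le8$ and $\varphi-2\le\Phi\le\varphi$, so $|\Phi|\le11$.

The inequality $\varphi(x)\ge\Phi(z)-|x-z|^2/2$ holds for all $z$, with equality when $z-x$ is a subgradient at $x$. For $x$ coming from $B_t$, such a $z$ lies in $R$. Thus two functions of $\mathcal C$ differ on $B_t$ by no more than their envelopes differ on $R$, and it suffices to cover the envelopes.

*Grids.* Put $s_y=Kt_y\ge\delta$ and $c(s)=s^{1/20}+2\sqrt s$. For $s\ge\delta$ and $u\le1$,
$$1+\sqrt{s/u}\le c(s)\,\delta^{-1/2}\omega(u).$$
Indeed, $\sqrt{s/u}\le\sqrt s\,\delta^{-1/2}\omega(u)$ always holds. If $u\le\delta$, then $1\le\sqrt{s/u}$. If $u\ge\delta$, then $s^{1/20}\delta^{-1/2}\omega(u)\ge(s/\delta)^{1/20}\ge1$.

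For $r\in\{1,1/2,1/4,\dots\}$, a grid of spacing $r/\sqrt d$ gives an $r$-net $Z_r$ of $R$ with
$$|Z_r|\le3^d\prod_{y\ne y^*}\big(1+\sqrt{s_y}/r\big)\le3^dP_t\,\omega(r^2)^d,\qquad P_t:=\delta^{-d/2}\prod_{y\ne y^*}c(s_y).$$

*Encoding.* We follow the method of Kolmogorov and Tikhomirov (1959). At each $z\in Z_r$, record $\Phi(z)$ rounded to a multiple of $r^2$. Record also $\nabla\Phi(z)$ rounded to a fixed maximal $r$-separated subset of $\mathbb R^d$.

For $r=1$ there are at most $23\cdot11^d$ possible records per point. The same bound holds for $r<1$, given the record $(v',g')$ at a point $z'\in Z_{2r}$ within $2r$ of $z$. The new gradient record is within $5r$ of $g'$, which leaves at most $11^d$ choices. The new value record is within $11r^2$ of $v'+\langle g',z-z'\rangle$, which leaves at most $23$.

Two envelopes with the same records on $Z_r$ differ by at most $5r^2$ on $R$. Stop at the largest $r$ with $5r^2\le u$, so that $r^2>u/20$. The bounds on $|Z_r|$ grow geometrically from one level to the next, and $P_t\,\omega(u)^d\ge1$. Therefore
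$$1+\log\mathcal N_t(u)\le C^dP_t\,\omega(u)^d.$$
Set $n_t=C^dP_t$. Taking $u=\delta$ shows that $n_t\ge1$.

*Summing over types.* There are $K$ choices for $y^*$, and at most $3+\log_2K$ choices for $t_{y^*}\in[1/K,4]$. Since $\sum_ys_y\le4K$,
$$\sum_t\prod_{y\ne y^*}c(s_y)\le K(3+\log_2K)\,e^{4K}\Big(\sum_{k\in\mathbb Z}c(K2^k)\,e^{-K2^k}\Big)^d\le C^d.$$
Hence $\sum_tn_t\le(C/\delta)^{d/2}$. ∎

### A.3 Proof of Lemma 2.6

*Case $d\ge5$.* Draw $\lceil n_t\rceil$ independent points from $\mu$, and let $\nu$ be their empirical law. For $u\ge\delta$ we have $\omega(u)^{d/2}\le(\delta/u)^{9/8}$. By (1) and Lemma 2.5,
$$\mathbb ED(\mu,\nu)\le C\Big(\delta+\int_\delta^1(\delta/u)^{9/8}\,du\Big)\le9C\delta.$$
Some realization of $\nu$ therefore works.

*Case $d\le4$.* Sampling is too inaccurate here, so we remove atoms in stages. Suppose that the current law $\nu=\sum_iw_i\delta_{q_i}$ has $m>40n_t$ atoms. Number them so that the first $k=\lceil m/2\rceil$ are the lightest. These have $w_i\le2/m$. Put $u=\delta(40n_t/m)^{2/d}\le\delta$, so that
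$$\log\mathcal N_t(u)\le m/40\le k/20.$$

Let $F\subset\mathbb R^k$ be the closure of the set of vectors
$$\Big(\frac{mw_i}{8u}\,(h-h')(q_i)\Big)_{i\le k},\qquad h,h'\in\mathcal C.$$
It is compact, convex and symmetric. It is covered by at most $e^{k/10}$ balls of radius $1/2$ in the supremum norm.

Suppose that $g\in\{-1,1\}^k$ equals some $f\in F$ in at least $3k/4$ coordinates. In those coordinates, $g$ agrees with the signs of the centre of one of the balls. By Hoeffding's inequality, the fraction of such $g$ is at most $e^{k/10}e^{-k/8}<1$. We can therefore fix a sign vector $g$ that differs from every $f\in F$ in more than $k/4$ coordinates.

Let $(z,f)$ be a saddle point of $\langle g-f,z\rangle$, where $z\in[-1,1]^k$ maximizes and $f\in F$ minimizes. Optimality of $z$ forces $z_i=\pm1$ whenever $g_i\ne f_i$, hence in more than $k/4$ coordinates. The value of the game is $\|g-f\|_1\ge0$, so optimality of $f$ gives
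$$\max_{f'\in F}\langle f',z\rangle\le\langle g,z\rangle\le k.$$
Since $F$ is symmetric and $0\in\mathcal C$, it follows that
$$\Big|\sum_{i\le k}z_iw_ih(q_i)\Big|\le8u\qquad\text{for all }h\in\mathcal C.\tag{4}$$

Replacing $z$ by $-z$ if needed, at least $k/8$ of its coordinates equal $-1$. Replace $w_i$ by $w_i(1+z_i)$ for $i\le k$. The total mass stays positive, because the other atoms are unchanged. It moves by at most $8u$, by (4) with $h=1$. After normalizing, we obtain a law $\nu'$ with at most $15m/16$ atoms and $D(\nu,\nu')\le16u$.

Start from $\mu$ and repeat until at most $40n_t$ atoms remain. Summing the errors from the last stage backwards gives
$$16\delta\sum_{j\ge0}(15/16)^{2j/d}\le C\delta,$$
since $d\le4$. ∎

### A.4 Proof of Lemma 2.7

For a Markov kernel $\kappa$ from the support of $\mu$ to $\{1,\dots,n\}$, put $m_j=\mathbb E[\kappa_j(Q)Q]$. The law of $(J,Y)$ is then $(m_{j,y})_{j,y}$.

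(i) By the minimax theorem, the smallest achievable total variation distance is
$$\min_\kappa\max_{a_j\in[0,1]^K}\sum_j\langle a_j,m_j-w_jz_j\rangle=\max_a\Big(\mu h_a-\sum_jw_j\langle a_j,z_j\rangle\Big),$$
where $h_a=\min_j\langle a_j,\cdot\rangle\in\mathcal C$. The right side is at most $\max_a(\mu h_a-\nu h_a)\le\eta$.

(ii) Let $\mu$ have $s$ atoms. The kernels that produce the same vectors $m_j$ as $J$ form a polytope, defined by nonnegativity and $s+nK$ equations. A vertex has at most $s+nK$ nonzero entries, so it randomizes at no more than $nK$ atoms. Let $U$ give each of these atoms its own value and follow the vertex kernel elsewhere. From $U$ and independent noise one can generate a variable having the same joint law with $Y$ as $J$. Jensen's inequality concludes. ∎

### A.5 Proof of Theorem 2.1

(i) Condition on the event that $Q$ has type $t$. Partition $B_t$ into finitely many cells of $\|\cdot\|_1$-diameter at most $\delta$, and let $Q'$ be the conditional mean of $Q$ given its cell. Then $Q'\in B_t$ is the conditional law of $Y$ given the cell, and $h(Q')\le h(Q)+\delta$ for all $h\in\mathcal C$.

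Apply Lemma 2.6 to the law $\mu$ of $Q'$, and then Lemma 2.7(i). This gives a randomized function $J$ of $Q'$ with at most $Cn_t$ values. The Bayes risk of a problem with costs in $[0,1]$ changes by at most the total variation distance between joint laws. So, for all $h\in\mathcal C$,
$$\mathbb Eh(Q_J)\le\nu h+C\delta\le\mu h+2C\delta\le\mathbb Eh(Q)+(2C+1)\delta.$$
Lemma 2.7(ii) replaces $J$ by a function $U_t$ of $Q$ with at most $C(K+1)n_t$ values and the same guarantee.

Now let $\ell$ be any moderate loss, and take $b$ and $h$ from Lemma 2.4. Since $\mathbb EQ_{U_t}=\mathbb EQ$, still conditionally on the type,
$$\mathbb E\,\mathcal E_\ell(Q_{U_t})\le\langle b,\mathbb EQ\rangle+\mathbb Eh(Q_{U_t})\le\mathbb E\,\mathcal E_\ell(Q)+(2C+5)\delta.$$
Let $U$ record the type $t$ and the value of $U_t$, and set $S=Q_U$. This score does not depend on $\ell$, and averaging over types gives $G_\ell(S)\le(2C+5)\delta$. Choose $\delta=\varepsilon/(2C+5)$. By Lemma 2.5 and $K+1\le3^d$, the number of values is at most $(C'/\varepsilon)^{d/2}$ for an absolute constant $C'$.

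(ii) Let $W=\{v\in[-1/2,1/2]^K:\sum_yv_y=0\}$. Central sections of the unit cube have volume at least $1$ (Vaaler, 1979). Take $X$ uniform on $W$ and $Q=(\mathbf 1+X)/K$.

If $U$ has at most $N$ values, so does $\widehat X=\mathbb E[X\mid U]\in W$. A ball of radius $r$ in dimension $d$ has volume at most $(2\pi er^2/d)^{d/2}$. For $r^2=\frac d{2\pi e}(2N)^{-2/d}$, any $N$ such balls cover at most half of $W$. Therefore
$$\frac1K\,\mathbb E|X-\widehat X|^2\ge\frac{r^2}{2K}\ge\frac{N^{-2/d}}{32\pi e}.$$

Let $v(p)$ be the Euclidean projection of $Kp-\mathbf 1$ onto $W$, and define
$$\ell(p,y)=\frac12+\frac{|v(p)|^2}{4K}-\frac{v(p)_y}2\in[0,1].$$
With $x=Kq-\mathbf 1$, we have
$$L(p,q)=\frac12+\frac{|v(p)-x|^2-|x|^2}{4K}.$$
So $\ell$ is proper, and $G_\ell(U)=\mathbb E|X-\widehat X|^2/(4K)$. The claim follows from $128\pi e<1100$.

For the log-loss, all coordinates of $Q$ and $Q_U$ are at most $3/(2K)$. Taylor's formula then gives
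$$\mathrm{KL}(Q\|Q_U)\ge\frac K3|Q-Q_U|^2=\frac{|X-\widehat X|^2}{3K},$$
so the same bound holds. ∎

### A.6 Proof of Proposition 2.2

In its first $d$ coordinates, $\Delta$ has volume $1/d!$, while a $\|\cdot\|_1$-ball of radius $r$ has volume $(2r)^d/d!$. For $r=N^{-1/d}/4$, no $N$ such balls cover $\Delta$. Hence there are $N+1$ points at mutual distance at least $r$. Two of them, $q$ and $q'$, have the same image under $b$. Let $Q$ equal each with probability $1/2$.

Put $A=\{y:q_y>q'_y\}$ and $\theta=(q(A)+q'(A))/2$. The decision problem with cost vectors $\mathbf 1_A$ and $\theta\mathbf 1$ has entropy $\min\{p(A),\theta\}$. Its grouping term is
$$\frac{q(A)-q'(A)}4=\frac{\|q-q'\|_1}8\ge\frac r8.\qquad∎$$

### A.7 Proof of Theorem 3.1

*Reduction.* Given $\ell$ and a statistic with $N$ values, let $a_1,\dots,a_N$ be the loss vectors of its calibrated forecasts. Selecting $\arg\min_k\langle a_k,Q\rangle$ does at least as well. It therefore suffices to consider functions of $Q$ in the definition of $\gamma_N$.

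In case (a), replace $Q$ by its conditional mean on cells of $\|\cdot\|_1$-diameter $\eta$. This raises each Bayes risk by an amount in $[0,\eta]$. By the selection rule above, it raises $\gamma_N$ by at most $\eta$. Taking $\eta=\varepsilon/6$, it suffices in both cases to prove the bound $2\gamma_N+\varepsilon/2$ when $Q$ has finite support.

*A random cell.* There are now finitely many partitions $\mathcal P$ of the support into at most $N$ cells. The family $\mathcal L$ is convex, and $G_\ell(\mathcal P)$ is linear in $\ell$. By the minimax theorem, some random partition has $\mathbb E\,G_\ell(\mathcal P)\le\gamma_N$ for all $\ell\in\mathcal L$.

Draw this partition, and then draw one of its cells $B$ with probability $p_B=\mathbb P(Q\in B)$. Put $z_B=\mathbb E[Q\mid Q\in B]$. For all $\ell\in\mathcal L$ and all $q$ in the support,
$$\mathbb E\,\mathcal E_\ell(z_B)\le\mathbb E\,\mathcal E_\ell(Q)+\gamma_N,\qquad\mathbb E\frac{\mathbf 1\{q\in B\}}{p_B}=1,\qquad\mathbb E\frac1{p_B}\le N.\tag{5}$$

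*The statistic.* Take independent copies $B_1,\dots,B_n$, and set
$$\rho(q)=\frac1n\sum_{j=1}^n\frac{\mathbf 1\{q\in B_j\}}{p_{B_j}},\qquad R_1=\mathbb E_Q(1-\rho(Q))_+.$$
By (5), $\mathbb E(\rho(Q)-1)^2\le N/n$, so $\mathbb ER_1\le\sqrt{N/n}$.

Given $Q=q$, let $J=j$ with probability
$$\frac{\mathbf 1\{q\in B_j\}}{n\,p_{B_j}\max\{1,\rho(q)\}},$$
and let $J=0$ otherwise. Then $\mathbb P(J=0)=R_1$, and $\mathbb P(J=j,Y=y)\le z_{B_j,y}/n$ for $j\ge1$. Forecast $z_{B_j}$ on $\{J=j\}$, and forecast optimally on $\{J=0\}$. Losses are nonnegative and entropies are at most $1$, so
$$\mathbb E\,\mathcal E_\ell(Q_J)\le\frac1n\sum_j\mathcal E_\ell(z_{B_j})+R_1\qquad\text{for all }\ell\in\mathcal L.\tag{6}$$

*Uniformity over losses.* Let $\Psi$ be the class of functions
$$\psi(q)=\min\{1,\langle a_1,q\rangle,\dots,\langle a_N,q\rangle\},$$
with $a_k\in[0,1]^K$ in case (a) and $a_k\in[0,\infty]^K$ in case (b). Each $\psi$ is the entropy of a loss in $\mathcal L$. Put
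$$R_2=\sup_{\psi\in\Psi}\Big(\frac1n\sum_j\psi(z_{B_j})-\mathbb E\psi(z_B)\Big).$$
Given $\ell$, the loss vectors of its own optimal partition define some $\psi\in\Psi$ with $\psi\ge\mathcal E_\ell$ and $\mathbb E\psi(Q)\le\mathbb E\,\mathcal E_\ell(Q)+\gamma_N$. Applying (5) to the loss with entropy $\psi$ gives
$$\frac1n\sum_j\mathcal E_\ell(z_{B_j})\le\mathbb E\psi(z_B)+R_2\le\mathbb E\,\mathcal E_\ell(Q)+2\gamma_N+R_2.$$
Together with (6), this yields
$$\sup_{\ell\in\mathcal L}G_\ell(J)\le2\gamma_N+R_1+R_2.$$

*First bound.* The vector $z_B$ ranges over a finite set, on which infinite entries of $a_k$ can be replaced by large finite ones without changing $\psi$. The subgraphs of $\Psi$ are then intersections of $N+1$ half-spaces in $\mathbb R^{K+1}$. Their VC dimension is at most $CNK\log(2N)$ (Blumer et al., 1989). By (2), some $n\le CNK\log(2N)/\varepsilon^2$ gives $\mathbb E(R_1+R_2)\le\varepsilon/2$. Fix a realization with $R_1+R_2\le\varepsilon/2$, apply Lemma 2.7(ii), and set $S=Q_U$.

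*Bound free of $K$.* In case (a), the constant $1$ in the definition of $\psi$ is redundant. By the identity $2\min\{f,g\}=f+g-|f-g|$ and the contraction inequality, the Rademacher average of a minimum of classes is at most the sum of their averages.

Let $\pi$ be the law of $Y$, ignoring labels of probability zero. By Cauchy–Schwarz, the Rademacher average of the class $\{\langle a,\cdot\rangle:a\in[0,1]^K\}$ is at most
$$\frac1{\sqrt n}\sum_y\sqrt{\mathbb Ez_{B,y}^2}\le\Big(\frac1n\,\mathbb E\sum_y\frac{z_{B,y}^2}{\pi_y}\Big)^{1/2}\le\sqrt{\frac Nn}.$$
The last step uses $z_{B,y}\le\pi_y/p_B$ and (5). Symmetrization gives $\mathbb ER_2\le2N\sqrt{N/n}$. Hence $n\le CN^3/\varepsilon^2$ suffices, and we take $S=Q_J$. ∎

### A.8 Proof of Corollary 4.1

Partition $\Delta$ into finitely many cells of $\|\cdot\|_1$-diameter at most $\varepsilon$, and let $V$ be the cell containing $Q$. Each $h\in\mathcal C$ is the entropy of a bounded loss, so
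$$\mathbb Eh(S)\le\mathbb Eh(Q)+\varepsilon\le\mathbb Eh(Q_V)+\varepsilon.$$
Apply Lemma 2.7(i) with $S$ in place of $Q$. It gives a randomized function $J$ of $S$ such that $(J,Y)$ is within total variation distance $\varepsilon$ of $(V,Y)$.

Given $J=j$, draw $X'$ from the law of $X$ given $V=j$. The same draw made from $V$ itself would give a joint law with $Y$ within $\frac12\mathbb E\|Q-Q_V\|_1\le\varepsilon/2$ of that of $(X,Y)$. The triangle inequality concludes. ∎

### A.9 Proof of Corollary 4.2

Reconstruct each member's features by Corollary 4.1, with independent noise. Given $Y$, both the original and the reconstructed vectors have product laws. Total variation is subadditive over products, so after averaging over $Y$ the two joint laws are within $2M\varepsilon$. Applying the Bayes forecast for the pooled features to the reconstructed vector gives a randomized function of $(S^{(1)},\dots,S^{(M)})$ with excess risk at most $2M\varepsilon$. The stacked Bayes forecast does at least as well. ∎

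### A.10 Proof of Corollary 4.3

Obtain $S_T$ from Theorem 2.1(i) with $\varepsilon=4^{-T}$. For $k=T-1,\dots,0$, obtain $S_k$ by applying the theorem to $(S_{k+1},Y)$ with $\varepsilon=4^{-k}$. Then $S_k$ is a function of $S_{k+1}$. The grouping terms telescope, giving
$$G_\ell(S_k)\le\sum_{j=k}^T4^{-j}\le2\cdot4^{-k}.\qquad∎$$
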